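\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{tcolorbox}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\Race}{\mathrm{Race}}
\newcommand{\Round}{\mathrm{Round}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wO}{\widetilde{O}}

\title{Optimal Replicable Composition in Polynomial Time}
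\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
An algorithm is replicable if two runs with the same random seed and independent
samples are likely to return the same answer. Banihashem, Bateni, Esfandiari,
Goudarzi, and Hajiaghayi (2026) proved that $k$ problems with replicable sample
complexities $n_1,\dots,n_k$ and failure probability $\beta_0$ can be solved
together, $\rho$-replicably, with $\wO(\rho^{-2}\sum_i n_i)$ samples and failure
probability $\wO(k\sqrt{\beta_0})$. Their algorithm performs correlated sampling
over a space whose size is exponential in $k$.

We give a composition theorem with $O(\rho^{-2}\sum_i n_i)$ samples and failure
probability $O(k\beta_0)$, and we prove that both bounds are optimal up to
constant factors. The composed algorithm runs in polynomial time, given black-box
access to the original ones. Earlier polynomial-time methods needed a number of
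samples nearly quadratic in $k$, even for estimating $k$ coins.

The main tool is a correlated sampler for product distributions that runs in
almost linear time and whose disagreement probability is at most a constant times
the Hellinger distance. It also yields polynomial-time replicable algorithms with
optimal sample complexity for multiple statistical queries and for
high-dimensional mean estimation. This answers a question of Hopkins,
Impagliazzo, Kane, Liu, and Ye (FOCS'24).
\end{abstract}

\section{Introduction}

\emph{Replicability}, defined by Impagliazzo, Lei, Pitassi, and
Sorrell~\cite{ILPS22}, lets one verify a statistical analysis by repeating it. A
second analyst who collects new data and reuses the random seed should obtain
exactly the first analyst's output, except with probability $\rho$. A study
usually reports many quantities, so one needs to know how this guarantee
\emph{composes}.

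Suppose that each of $k$ problems has a replicable algorithm using $n$ samples.
The obvious way to solve them together is to amplify every algorithm to parameter
$\rho/k$ and take a union bound. This is computationally efficient, but it uses
$\wO(nk^2/\rho^2)$ samples. Answering a question of Bun et al.~\cite{BGH23},
Banihashem et al.~\cite{BBEGH26} reduced the cost to $\wO(nk/\rho^2)$. Their
theorem loses polylogarithmic factors in the sample size and a square root in the
failure probability. It also gives up efficiency, because its last step is
generic correlated sampling over the product of the $k$ output spaces.

\begin{center}
\begin{tcolorbox}[colback=gray!5,colframe=black!20]
\textbf{Question.} What is the sample complexity of replicable composition, up to
constant factors? Can a polynomial-time algorithm attain it?
\end{tcolorbox}
\end{center}

We show that the sample complexity is $\Theta(\rho^{-2}\sum_i n_i)$ and that it
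is attained in polynomial time.

\paragraph{Connection to tilings.}
The computational part of the question was open even for estimating a mean vector.
Hopkins et al.~\cite{HIKLY24} showed that efficient, sample-optimal replicable
mean estimation is equivalent to constructing approximate tilings of $\R^k$ with
optimal surface area and an efficient membership oracle. They left this as their
main open problem. The known optimal constructions, such as the spherical cubes of
Kindler, O'Donnell, Rao, and Wigderson~\cite{KORW08}, take exponential time. The
efficient ones save only a logarithmic factor over coordinatewise rounding. More
recently, Zhang~\cite{Zha26} reduced efficient, sample-optimal replicable learning
of all Boolean functions on a finite domain to efficient correlated sampling from
product distributions, and left the construction of such a sampler open. We
construct one.

Our contributions are the following.
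\begin{itemize}
\item A black-box, polynomial-time composition theorem with no logarithmic loss
and with failure probability linear in the original ones
(Theorem~\ref{thm:main}).
\item An almost-linear-time correlated sampler for product distributions
(Theorem~\ref{thm:cs}), with applications to rounding, statistical queries, and
mean estimation.
\item A lower bound that matches the composition theorem up to a constant,
simultaneously in $\rho$ and $n_1,\dots,n_k$ (Theorem~\ref{thm:lb}).
\end{itemize}

\section{Our Results}

\subsection{Replicable Composition}

The formal definitions and the model of computation are in
Section~\ref{sec:prelim}.

\begin{theorem}[Main Theorem]\label{thm:main}
For $i\in[k]$, let $\cA_i$ be a $(1-\nu_i)$-replicable algorithm, with $\nu_i>0$
and a countable output space, that solves a statistical problem $\cT_i$ with
$n_i\ge1$ samples and failure probability $\beta_i$. For every $\rho\in(0,1)$
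there is a $\rho$-replicable algorithm for the composed problem
$(\cT_1,\dots,\cT_k)$ with sample complexity $N$ and failure probability at most
$\beta$, where
\[
N=\Big\lceil\frac{4000}{\rho^2}\sum_{i=1}^k\frac{n_i}{\nu_i}\Big\rceil,
\qquad
\beta=18\sum_{i=1}^k\frac{\beta_i}{\nu_i}.
\]
It makes $O(N\log N/(\nu_in_i))$ black-box calls to $\cA_i$. The rest of its
running time is $2^{O(\sqrt{\log 2k})}$ times the total length of the answers to
these calls.
\end{theorem}

The main theorem of~\cite{BBEGH26} treats $\nu_i=0.9999$, $\beta_i=\beta_0$, and
finite output spaces. Table~\ref{tab} compares the two results in that setting.
The running time above counts operations on real numbers.
Section~\ref{sec:bits} gives a polynomial-time implementation with finite
precision and a finite seed, with $19$ in place of $18$. We have not optimized
the constants, and the one in the exponent of the running time is large.

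\begin{table}[h]
\centering\small
\caption{Earlier bounds and ours. Every upper bound in the last column is
achieved in polynomial time.}\label{tab}
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{lll}
\toprule
\textbf{Problem} & \textbf{Previous bound} & \textbf{This work}\\
\midrule
Composition: samples &
$\rho^{-2}\sum_i n_i\cdot\mathrm{polylog}\frac{k}{\rho\beta_0}$~\cite{BBEGH26} &
$\Theta(\rho^{-2}\sum_i n_i)$\\
Composition: failure probability &
$O(k\sqrt{\beta_0}\log\frac{k}{\rho\beta_0})$~\cite{BBEGH26} & $O(k\beta_0)$\\
Efficient composition, $n_i=n$ & $\wO(nk^2/\rho^2)$~\cite{ILPS22} &
$\Theta(nk/\rho^2)$\\
$k$ statistical queries, error $\alpha$ &
$\widetilde\Theta(\frac{k}{\alpha^2\rho^2})$, exponential
time~\cite{KVYZ23,HIKLY24} &
$\Theta(\frac{k}{\alpha^2\rho^2}+\frac{\log(1/\beta)}{\alpha^2})$\\
Efficient $\ell_2$ mean estimation in $\R^k$ &
$O(\frac{k^3}{\alpha^2\rho^2}\cdot\frac{\log\log k}{\log k})$~\cite{HIKLY24} &
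$O(\frac{k^2}{\alpha^2\rho^2})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our approach.}
We keep the outline of~\cite{BBEGH26}: pass to a notion of stability that
composes well, and return to replicability by correlated sampling. Where they use
perfect generalization, we use the expected square of the \emph{Hellinger angle}
\[
\Delta(P,Q)=\arccos\sum_y\sqrt{P(y)Q(y)}.
\]
Squared angles are subadditive over products. We therefore need only linearity of
expectation, and no tail bound has to hold for all $k$ problems at once.

To stabilize one algorithm, we run it on $m$ blocks of data and give each answer a
weight equal to the \emph{square} of its frequency. The square roots of the
weights then form an empirical mean of unit vectors. Its variance is at most $1/m$
however many answers are possible, so the expected squared angle between two runs
is $O(1/m)$ for constant $\nu_i$. Problem $i$ has $m\approx N/n_i$ blocks, and the
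total is $O(\sum_i n_i/N)$.

\subsection{Correlated Sampling for Product Distributions}

It remains to sample from the product of the $k$ stabilized distributions so that
two runs agree. Coupling each coordinate separately costs the $\ell_1$ norm of the
vector of angles. Generic correlated sampling on the product costs only its
$\ell_2$ norm, but takes exponential time. Our main technical result obtains the
$\ell_2$ norm efficiently.

\begin{theorem}\label{thm:cs}
There is an algorithm $\CS$ that takes a seed $\omega$ and a tuple
$P=(P_1,\dots,P_k)$ of finitely supported distributions on countable sets, each
given as a list of atoms and probabilities, and has the following properties.
\begin{enumerate}
\item The output $\CS(P;\omega)$ has distribution $P_1\times\dots\times P_k$.
\item For any two inputs,
$\Pr_\omega[\CS(P;\omega)\ne\CS(Q;\omega)]\le4\sqrt{\sum_i\Delta(P_i,Q_i)^2}$.
\item The running time is $2^{O(\sqrt{\log 2k})}$ times the size of the input.
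\end{enumerate}
\end{theorem}

The Hellinger distance $H$ between the two products satisfies
$H^2=2-2\prod_i\cos\Delta(P_i,Q_i)\ge\frac34\min\{1,\sum_i\Delta(P_i,Q_i)^2\}$,
because $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. The disagreement probability is
thus at most $5H$, which is the form of guarantee asked for in~\cite{Zha26}.

\paragraph{Why a short list is enough.}
The sampler merges coordinates along a binary tree. If it committed to one value
at each node, the disagreement probabilities of different subtrees would add up.
Instead it keeps a weighted list of $L$ values. We show that any distribution can
be replaced by a random one with $L$ atoms, without bias, while squared angles
grow in expectation by a factor of only $1+O(1/\log^2L)$. The tree has $O(\log k)$
levels, so $\log L=\Theta(\sqrt{\log k})$ keeps the total loss constant. The
sampler commits to a single value only at the root.

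\paragraph{Applications.}
Theorem~\ref{thm:cs} gives a rounding of $\R^k$ to $\Z^k$, computable in almost
linear time, that separates $x$ from $x'$ with probability at most
$2\pi\norm{x-x'}_2$ (Corollary~\ref{cor:round}). This is an efficient version of
the noise-resistant rounding of~\cite{KORW08}. The upper bounds in the last two
rows of Table~\ref{tab} follow by rounding the empirical mean.

\subsection{Lower Bound for Composition}

Banihashem et al.\ prove a lower bound of $\widetilde\Omega(nk)$ for constant
$\rho$. The next theorem has no logarithmic loss and includes the dependence on
$\rho$.

\begin{theorem}\label{thm:lb}
There is a constant $C_0$ such that for all $k\ge1$ and $n_1,\dots,n_k\ge C_0$
there are problems $\cT_1,\dots,\cT_k$ with finite output spaces for which the
following hold.
\begin{itemize}
\item Each $\cT_i$ has a $10^{-4}$-replicable algorithm with at most $n_i$ samples
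and failure probability $0$.
\item For every $\rho\in(0,10^{-3}]$, a $\rho$-replicable algorithm for the
composed problem with failure probability at most $10^{-3}$ needs
$\Omega(\rho^{-2}\sum_i n_i)$ samples.
\end{itemize}
\end{theorem}

Remark~\ref{rem:failure} shows that the failure probability in
Theorem~\ref{thm:main} is also of the right order. These optimality statements are
for constant $\nu_i$. We do not claim that the dependence on $\nu_i$ is optimal as
$\nu_i\to0$.

\subsection*{Organization}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover related work and
definitions. Section~\ref{sec:main} derives the main theorem and its applications
from two tools, and then proves those tools. Section~\ref{sec:lb} proves the lower
bounds. Section~\ref{sec:omitted} contains one deferred calculation and the
finite-precision implementation.

\section{Related Work}\label{sec:related}

\paragraph{Replication and composition.}
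Bun et al.~\cite{BGH23} related replicability to differential privacy and perfect
generalization. Banihashem et al.~\cite{BBEGH26}, whose work is the closest to
ours, built their composition theorem on those reductions. They also showed that
$\Omega(nk^2)$ samples are necessary when the problems arrive adaptively. Like
their upper bound, ours is for problems fixed in advance. For $k$ statistical
queries, nearly linear dependence on $k$ had been obtained in exponential time by
Karbasi et al.~\cite{KVYZ23} and Hopkins et al.~\cite{HIKLY24}. The latter paper
also gives efficient algorithms in relaxed models, which allow exponential
preprocessing, adaptive sampling of single coordinates, or approximate agreement.
We use none of these relaxations.

\paragraph{Parameter boosting.}
Running an algorithm on many seeds and many blocks of data is the basis of the
amplification procedures in~\cite{ILPS22,BGH23,HM25}, and our first step starts
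from the same table of answers. Hopkins and Moran~\cite[Lemma~A.1]{HM25} amplify
agreement probability $\nu$ to $1-\rho$ using
$\wO(n\log(1/\beta)/(\rho^2\nu^2))$ samples. The case $k=1$ of
Theorem~\ref{thm:main} improves this to $O(n/(\rho^2\nu))$. Zhang~\cite{Zha26}
uses polynomial weights and a Hellinger analysis to remove logarithms from
replicable learning of finite classes.

\paragraph{Correlated sampling.}
Generic correlated sampling goes back to~\cite{Bro97,KT02,Hol07}. The idea of
combining it with the behavior of Hellinger distance under products, to gain a
factor $\sqrt k$, comes from work on parallel
repetition~\cite{Raz08,BHHRRS08,KORW08}. Several ingredients of our sampler also
have precedents. Merging particle lists along a tree is the scheme of
divide-and-conquer sequential Monte Carlo~\cite{LJN17}. Shared Poisson processes
are used for sampling in~\cite{LE18}, and the $(L+1)$-st order statistic serves as
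a threshold in priority sampling~\cite{DLT07}. Our weight function is a standard
near-extremizer of Hardy's inequality. A similar sine profile, with an
inverse-square-logarithmic correction, occurs in Brunet and Derrida's study of
fronts with a cutoff~\cite{BD97}. The new ingredient is Lemma~\ref{lem:sparse},
which shows that resampling can be unbiased and almost nonexpansive in Hellinger
angle.

\paragraph{Lower bounds.}
Our lower bound follows the isoperimetric viewpoint of~\cite{HIKLY24}. Spectral
arguments for replicability appear in~\cite{LMPS26}, and resampling a parameter
from its posterior appears in~\cite{Zha26}. We compare runs through an auxiliary
execution, as in the phantom run of~\cite{BBEGH26}. We pass between noise scales
by subadditivity, as Kindler and O'Donnell~\cite{KO12} do in Gaussian space.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Statistical problems and composition.}
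We use the framework of~\cite{BBEGH26}. A \emph{statistical problem} $\cT$ assigns
to each distribution $D$ on a domain $\cX$ a set $\cT(D)\subseteq\cY$ of valid
outputs. An algorithm solves $\cT$ with $n$ samples and failure probability
$\beta$ if, for every $D$, its output on $S\sim D^n$ is invalid with probability
at most $\beta$. When we specify $\cT(D)$ only for some distributions, every
output is valid for the others. The \emph{composition} of problems
$\cT_1,\dots,\cT_k$ on a common domain has valid set
$\cT_1(D)\times\dots\times\cT_k(D)$.

\begin{definition}[Replicability~\cite{ILPS22}]
An algorithm $\cA$ with seed $r$ is $\rho$-replicable if
$\Pr[\cA(S;r)\ne\cA(S';r)]\le\rho$ for every $D$, where $S,S'\sim D^n$ and $r$ are
independent.
\end{definition}

\paragraph{Model of computation.}
Outputs are encoded as strings. Outside Section~\ref{sec:bits}, arithmetic,
comparisons, and elementary functions on real numbers have unit cost. The seed
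includes tables of independent uniform variables indexed by strings, and a lookup
costs the length of its key.

\paragraph{Hellinger angle.}
Write $\angle(z,z')$ for the angle between two nonzero vectors. Then
$\Delta(P,Q)=\angle(\sqrt P,\sqrt Q)\in[0,\pi/2]$ is a geodesic distance on the
unit sphere, and hence a metric. For a countable set $J$ and a nonzero vector
$z\ge0$ in $\ell_2(\cY\times J)$, define a distribution $[z]$ on $\cY$ by
\[
[z](y)=\frac{\sum_jz(y,j)^2}{\norm z^2}.
\]
The next two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{lem:angle}
\begin{enumerate}
\item[(a)] $\TV(P,Q)\le\Delta(P,Q)$.
\item[(b)] $\Delta(P_1\times P_2,Q_1\times Q_2)^2\le
\Delta(P_1,Q_1)^2+\Delta(P_2,Q_2)^2$.
\item[(c)] $\Delta([z],[z'])\le\angle(z,z')$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), Cauchy--Schwarz gives
$2\TV\le\norm{\sqrt P-\sqrt Q}\,\norm{\sqrt P+\sqrt Q}=2\sin\Delta$. For (b), let
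$a_i(\lambda)$, $\lambda\in[0,1]$, be the constant-speed geodesic from
$\sqrt{P_i}$ to $\sqrt{Q_i}$. Since $\langle a_i,\dot a_i\rangle=0$, the spherical
path $a_1\otimes a_2$ has squared speed
$\Delta(P_1,Q_1)^2+\Delta(P_2,Q_2)^2$. For (c), apply Cauchy--Schwarz to
$\sum_jz(y,j)z'(y,j)$ for each $y$.
\end{proof}

\begin{lemma}\label{lem:race}
Let $(E_y)_{y\in\cY}$ be independent exponential variables of mean $1$. For
finitely supported $P$, let $\Race(P)=\arg\min_yE_y/P(y)$. Then $\Race(P)\sim P$
and $\Pr[\Race(P)\ne\Race(Q)]\le2\Delta(P,Q)$.
\end{lemma}
\begin{proof}
A point $y$ in both supports wins both races with probability
\[
\Big(\sum_{x}\max\Big\{\frac{P(x)}{P(y)},\frac{Q(x)}{Q(y)}\Big\}\Big)^{-1}
\ge\frac{\min\{P(y),Q(y)\}}{1+\TV(P,Q)}.
\]
For $Q=P$ the left side is $P(y)$. In general, summing over $y$ shows that the
races agree with probability at least $(1-\TV)/(1+\TV)\ge1-2\Delta$.
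\end{proof}

We also use the Chernoff bound in the following form: a sum of independent
$[0,1]$-valued variables with mean $a$ is less than $(1-\eps)a$ with probability
at most $e^{-\eps^2a/2}$.

\section{Replicable Composition}\label{sec:main}

The proof of Theorem~\ref{thm:main} uses two tools. One is Theorem~\ref{thm:cs},
proved in Section~\ref{sec:cs}. The other is the following lemma, proved in
Section~\ref{sec:stab}.

\begin{lemma}\label{lem:stab}
Let $\cA$ be a $(1-\nu)$-replicable algorithm that solves $\cT$ with $n$ samples
and failure probability $\beta$, and let $m\ge100$. From a sample $S$ of size $mn$
and a seed $r$, using $O(m\log m/\nu)$ calls to $\cA$, one can compute a
distribution $P_{S,r}$ on the answers to these calls such that, for every $D$ and
independent $S,S'\sim D^{mn}$,
\[
\E\,\Delta(P_{S,r},P_{S',r})^2\le\frac{30}{\nu m},
\qquad
\E\,P_{S,r}\big(\cY\setminus\cT(D)\big)\le\frac{18\beta}{\nu}.
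\]
The probabilities are rational, and computing them takes time linear in the total
length of the answers.
\end{lemma}

\begin{algorithm}[H]
\caption{The composed algorithm}\label{alg:main}
\KwIn{a sample $S$ of size $N$; independent shared seeds
$r^{(1)},\dots,r^{(k)},\omega$}
\For{$i\gets1$ \KwTo $k$}{
$m_i\gets\lfloor N/n_i\rfloor$\;
$P_i\gets$ the distribution of Lemma~\ref{lem:stab} for $\cA_i$, from the first
$m_in_i$ points of $S$ and the seed $r^{(i)}$\;
}
\Return $\CS(P_1,\dots,P_k;\omega)$\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We analyze Algorithm~\ref{alg:main}. The choice of $N$ ensures that $m_i\ge100$
and $m_i\ge N/(2n_i)$.

\textbf{Replicability.}
Let $P_i$ and $P_i'$ be the distributions computed in two runs. They are
independent of $\omega$. By Theorem~\ref{thm:cs}, Jensen's inequality, and
Lemma~\ref{lem:stab}, the runs disagree with probability at most
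\[
4\Big(\sum_i\E\,\Delta(P_i,P_i')^2\Big)^{1/2}
\le4\Big(\frac{60}{N}\sum_i\frac{n_i}{\nu_i}\Big)^{1/2}\le\frac\rho2.
\]
This needs no independence between different values of $i$, so all $k$ problems
may use the same sample.

\textbf{Failure probability.}
Given $P_1,\dots,P_k$, the $i$-th output has distribution $P_i$. It is therefore
invalid with probability at most $18\beta_i/\nu_i$. Take a union bound over $i$.

\textbf{Running time.}
The number of calls to $\cA_i$ is $O(m_i\log m_i/\nu_i)$. The size of the input to
$\CS$ is at most a constant times the total length of the answers.
\end{proof}

\subsection{Application: Rounding and Multiple Statistical Queries}

\begin{corollary}\label{cor:round}
There is a random map $\Round:\R^k\to\Z^k$, computable in time
$2^{O(\sqrt{\log2k})}$ times the size of its input, such that for all $x,x'$,
\[
\norm{\Round(x)-x}_\infty<1
\qquad\text{and}\qquad
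\Pr[\Round(x)\ne\Round(x')]\le2\pi\norm{x-x'}_2 .
\]
\end{corollary}
\begin{proof}
For $t\in\R$, let $P_t$ give mass $\cos^2(\pi(t-j)/2)$ to each integer $j$ with
$|t-j|<1$. The path $t\mapsto\sqrt{P_t}$ lies on the unit sphere, is continuous,
and has speed $\pi/2$ between consecutive integers. Hence
$\Delta(P_t,P_{t'})\le\frac\pi2|t-t'|$. Set
$\Round(x)=\CS(P_{x_1},\dots,P_{x_k};\omega)$.
\end{proof}

\begin{theorem}\label{thm:sq}
Let $\phi_1,\dots,\phi_k:\cX\to[0,1]$ and $\alpha,\beta,\rho\in(0,1)$. There is a
polynomial-time $\rho$-replicable algorithm that estimates all the means
$\E_D\phi_i$ within $\alpha$, with failure probability $\beta$, using
\[
O\Big(\frac{k}{\alpha^2\rho^2}+\frac{\log(1/\beta)}{\alpha^2}\Big)
\]
samples. For $k\ge2$, $\alpha\le1/5$, and $\beta,\rho\le10^{-4}$, this is optimal
up to a constant factor, even for $k$ independent coins.
\end{theorem}
\begin{proof}
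Let $\hat\mu\in\R^k$ be the vector of empirical means of $N$ samples, and output
$\frac\alpha2\Round(2\hat\mu/\alpha)$. Rounding moves each coordinate by less than
$\alpha/2$, so Hoeffding's inequality bounds the failure probability by
$2ke^{-N\alpha^2/2}$. Two runs satisfy
$\E\norm{\hat\mu-\hat\mu'}_2^2\le k/(2N)$, so they disagree with probability at
most $(4\pi/\alpha)\sqrt{k/(2N)}$. The stated sample size makes these two
quantities at most $\beta$ and $\rho/2$. Optimality is proved in
Section~\ref{sec:lb}.
\end{proof}

\subsection{Application: Mean Estimation}

\begin{theorem}\label{thm:mean}
For $\alpha,\rho\in(0,1)$ there is a polynomial-time algorithm using
$O(k^2/(\alpha^2\rho^2))$ samples with the following guarantee. For every
distribution on $\R^k$ with covariance at most the identity, two runs disagree
with probability at most $\rho$, and the output is within Euclidean distance
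$\alpha$ of the mean except with probability $\rho^2/k$.
\end{theorem}
\begin{proof}
Let $\gamma=\alpha/(2\sqrt k)$ and output $\gamma\,\Round(\hat\mu/\gamma)$, where
$\hat\mu$ is the empirical mean. The output is within $\alpha/2$ of $\hat\mu$, and
$\E\norm{\hat\mu-\mu}_2^2\le k/N$. So the failure probability is at most
$4k/(N\alpha^2)$, and the disagreement probability is at most
$(2\pi/\gamma)\sqrt{2k/N}=O(k/(\alpha\sqrt N))$.
\end{proof}

This matches the lower bound $\Omega(k^2/(\alpha^2\rho^2))$ of~\cite{HIKLY24},
which holds regardless of running time.

\subsection{From Replicability to Hellinger Stability}\label{sec:stab}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Split $S$ into blocks $S_1,\dots,S_m$ of size $n$. Let $r$ consist of
$s=1+\lceil8\nu^{-1}\ln m\rceil$ independent seeds $r_1,\dots,r_s$ for $\cA$. Form
the table $Y_{ab}=\cA(S_b;r_a)$, and let $c_a(y)$ be the number of occurrences of
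$y$ in row $a$. Define
\[
P_{S,r}(y)=\frac1\Sigma\sum_ac_a(y)^2,\qquad\Sigma=\sum_{a,y}c_a(y)^2.
\]
The counts can be found in linear time with a trie.

Encode column $b$ by the unit vector $x_b(y,a)=s^{-1/2}\one\{Y_{ab}=y\}$, and put
$\hat v=\frac1m\sum_bx_b$. Then $P_{S,r}=[\hat v]$ and
$\Sigma=sm^2\norm{\hat v}^2$. Given $r$, the vectors $x_b$ are i.i.d. If $v$ is
their conditional mean, then
\begin{equation}\label{eq:var}
\E\big[\norm{\hat v-v}^2\mid r\big]\le1/m.
\end{equation}
Moreover, $\norm v^2=\frac1s\sum_a\Pr[Y_{a1}=Y_{a2}\mid r_a]$ is an average of $s$
i.i.d.\ variables in $[0,1]$. Their mean is at least $\nu$ by replicability, so
\begin{equation}\label{eq:seeds}
\Pr\big[\norm v^2<\nu/2\big]\le e^{-s\nu/8}.
\end{equation}
The right side is at most $1/m$, even with $s-1$ in place of $s$.

\textbf{Stability.}
Both $v$ and $\hat v$ are nonnegative, so
$\angle(\hat v,v)\le\frac\pi2\sin\angle(\hat v,v)
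\le\frac\pi2\min\{1,\norm{\hat v-v}/\norm v\}$. By \eqref{eq:var} and
\eqref{eq:seeds},
\[
\E\,\angle(\hat v,v)^2\le\frac{\pi^2}4\Big(\frac2{\nu m}+\frac1m\Big)
\le\frac{3\pi^2}{4\nu m}.
\]
Two runs share the same $v$. The triangle inequality and
Lemma~\ref{lem:angle}(c) give
$\E\,\Delta(P_{S,r},P_{S',r})^2\le3\pi^2/(\nu m)\le30/(\nu m)$.

\textbf{Failure probability.}
We always have $\norm{\hat v}^2\ge1/m$. By \eqref{eq:var} and Markov's inequality,
$\Pr[\norm{\hat v}<\norm v/2\mid r]\le4/(m\norm v^2)$. Therefore
$\E[\norm{\hat v}^{-2}\mid r]\le\min\{m,8/\norm v^2\}$, and \eqref{eq:seeds} gives
\begin{equation}\label{eq:inv}
\E\big[sm^2/\Sigma\big]\le16/\nu+me^{-s\nu/8}.
\end{equation}
The derivation of \eqref{eq:inv} is valid for a table of any dimensions. Let
$\Sigma_{ab}\le\Sigma$ be the sum of squared counts after deleting row $a$ and
column $b$. It is independent of $Y_{ab}$, and \eqref{eq:inv} for the smaller
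table gives $\E[1/\Sigma_{ab}]\le17/(\nu(s-1)(m-1)^2)$. Now
\[
P_{S,r}\big(\cY\setminus\cT(D)\big)
=\sum_{a,b}\one\{Y_{ab}\notin\cT(D)\}\frac{c_a(Y_{ab})}\Sigma
\le m\sum_{a,b}\frac{\one\{Y_{ab}\notin\cT(D)\}}{\Sigma_{ab}}.
\]
The expectation of the right side is at most
$\frac{sm^2}{(s-1)(m-1)^2}\cdot\frac{17\beta}\nu$. This is at most $18\beta/\nu$,
since $m\ge100$ and $s\ge37$.
\end{proof}

\subsection{Correlated Sampling for Product Distributions}\label{sec:cs}

Theorem~\ref{thm:cs} rests on the following lemma.

\begin{lemma}[Stable sparsification]\label{lem:sparse}
There is a constant $\ell_0$ such that the following holds for every integer
$\ell\ge\ell_0$, with $L=\lceil e^{2\ell}\rceil$ and $\kappa=1+100/\ell^2$. For
every countable set $\cY$ there is a random map $\Phi$ on the finitely supported
distributions on $\cY$ such that, for all $P$ and $Q$:
\begin{enumerate}
\item[(a)] $\Phi(P)$ has at most $L$ atoms, all in the support of $P$;
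\item[(b)] $\E\,\Phi(P)=P$;
\item[(c)] $\E\,\Delta(\Phi(P),\Phi(Q))^2\le\kappa\,\Delta(P,Q)^2$.
\end{enumerate}
Computing $\Phi(P)$ takes $O(L)$ operations and table lookups per atom of $P$.
\end{lemma}

\paragraph{High level sketch.}
Let particles with label $y$ arrive according to a shared Poisson process run at
speed $P(y)$. The labels of the first $L$ particles are independent draws from
$P$. Hence any weighting that depends only on the arrival times is unbiased.

We want weights that respond to a change of $P$ in the same way as $P$ does. If
$P(y)$ is multiplied by $1+\eps$, the arrival times of its particles are divided
by $1+\eps$. So a particle arriving at time $t$ should have weight $1/t$. To keep
the list short, however, the weight must fall to zero continuously at the end of
the list. It must also be damped at very early times, so that no single particle
dominates. The weight $1/t$ gives equal mass to every scale of $t$, which lets us
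spread both corrections over a range of length $\ell$ in $\ln t$. The response to
a change of $P$ is then distorted by a relative amount of order $1/\ell$. This
distortion averages to zero, and only its square remains.

\paragraph{The construction.}
Let $M=e^\ell-1$. The square root of the weight is given by the function
\[
f(u)=\frac{1}{\sqrt{1+Mu}}\,\sin\Big(\frac\pi\ell\ln(1+Mu)\Big)
\quad(0\le u\le1),\qquad f(u)=0\quad(1\le u\le\infty).
\]
It is Lipschitz, takes values in $[0,1]$, and is positive on $(0,1)$. On $(0,1)$
put $w(u)=-2uf'(u)$, and let $I=\int_0^1f^2$. The facts we need about $f$ are
collected in the next lemma, which is proved in Section~\ref{sec:profile}.

\begin{lemma}\label{lem:profile}
For all sufficiently large $\ell$, we have $|uf'(u)|\le1$ on $(0,1)$, $LI\ge2$,
and
\[
\int_0^1\big(w^2+(f-w)^2\big)\le\Big(1+\frac{8\pi^2}{\ell^2}\Big)I,
\qquad
\E\,\frac1{\sum_{j=1}^{L-1}f(U_j)^2}\le\frac{1+2\ell^{-2}}{LI},
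\]
where the $U_j$ are independent and uniform on $[0,1]$.
\end{lemma}

The randomness of $\Phi$ consists of an independent unit-rate Poisson process
$\Gamma_{y,1}<\Gamma_{y,2}<\cdots$ for each $y\in\cY$. Concretely,
$\Gamma_{y,j}=-\sum_{i\le j}\ln\xi_{y,i}$, where $\xi$ is a table of uniform
variables. Given $P$, the \emph{particle} $(y,j)$ has \emph{label} $y$ and
\emph{time} $\Gamma_{y,j}/P(y)$, which is infinite if $P(y)=0$. Let $\tau(P)$ be
the $(L+1)$-st smallest time, and set
\begin{equation}\label{eq:phi}
z_P(y,j)=f\Big(\frac{\Gamma_{y,j}}{P(y)\,\tau(P)}\Big),\qquad\Phi(P)=[z_P].
\end{equation}
On the null event $z_P=0$, let $\Phi(P)$ be a point mass in the support of $P$.

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Only particles with $P(y)>0$ and $j\le L+1$ affect \eqref{eq:phi}, and at most $L$
of them arrive before $\tau(P)$. This gives (a) and the bound on the work.

For fixed $P$, the times of all particles together form a unit-rate Poisson
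process $t_1<t_2<\cdots$. Their labels $Y_1,Y_2,\dots$ are i.i.d.\ with
distribution $P$ and independent of the times. The ratios $u_j=t_j/t_{L+1}$ for
$j\le L$ are distributed as the order statistics of $L$ independent uniform
variables. In this notation,
\[
\Phi(P)(y)=\frac{\sum_{j\le L}f(u_j)^2\,\one\{Y_j=y\}}{\sum_{j\le L}f(u_j)^2}.
\]
Averaging over the labels proves (b).

To prove (c), we move from $P$ to $Q$ along a geodesic and bound the speed of the
image. Write $\Delta=\Delta(P,Q)$, which we may assume is positive, and define
$P_\lambda$ for $\lambda\in[0,1]$ by
\[
\sqrt{P_\lambda}
=\frac{\sin((1-\lambda)\Delta)\sqrt P+\sin(\lambda\Delta)\sqrt Q}{\sin\Delta}.
\]
This path lies on the unit sphere and has speed $\Delta$. For $0<\lambda<1$, the
support of $P_\lambda$ is the union of the supports of $P$ and $Q$. On that union
let $\sigma_\lambda(y)=\partial_\lambda\ln\sqrt{P_\lambda(y)}$. For
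$Y\sim P_\lambda$ we have
\begin{equation}\label{eq:score}
\E\,\sigma_\lambda(Y)
=\big\langle\sqrt{P_\lambda},\partial_\lambda\sqrt{P_\lambda}\big\rangle=0,
\qquad
\E\,\sigma_\lambda(Y)^2=\big\lVert\partial_\lambda\sqrt{P_\lambda}\big\rVert^2
=\Delta^2.
\end{equation}

\textbf{The image path.}
Fix the Poisson processes and let $z(\lambda)=z_{P_\lambda}$. Only finitely many
particles are involved. The reciprocal times $P_\lambda(y)/\Gamma_{y,j}$ are smooth
in $\lambda$. Their $(L+1)$-st largest value, $1/\tau(P_\lambda)$, is therefore
Lipschitz, and it is positive. It follows that $z$ is continuous on $[0,1]$ and
locally Lipschitz on $(0,1)$.

Almost surely, $z(\lambda)\ne0$ for all $\lambda$ simultaneously. Indeed,
$z(\lambda)=0$ requires the first $L+1\ge3$ times to coincide, and coinciding
particles have distinct labels. At $\lambda=0$ and $\lambda=1$ this has probability
zero. If three particles $(y,j),(y',j'),(y'',j'')$ with distinct labels coincide
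at some $\lambda\in(0,1)$, then the point
$(\Gamma_{y,j},\Gamma_{y',j'})/\Gamma_{y'',j''}$ lies on the fixed smooth curve
$\lambda\mapsto(P_\lambda(y),P_\lambda(y'))/P_\lambda(y'')$. The point has a
density in the plane and the curve has area zero, so this too has probability
zero.

Thus $z/\norm z$ is almost surely a continuous path on the unit sphere, locally
Lipschitz on $(0,1)$. Let $V(\lambda)$ be its speed. The angle between its
endpoints is at most $\int_0^1V$. By Lemma~\ref{lem:angle}(c), Cauchy--Schwarz,
and Tonelli's theorem,
\begin{equation}\label{eq:energy}
\E\,\Delta(\Phi(P),\Phi(Q))^2\le\int_0^1\E\,V(\lambda)^2\,d\lambda.
\end{equation}

\textbf{The speed at a fixed $\lambda$.}
Fix $\lambda\in(0,1)$. Use the notation $t_j,Y_j,u_j$ above for the distribution
$P_\lambda$, and write $\sigma_j=\sigma_\lambda(Y_j)$. Almost surely there are no
ties at $\lambda$, so the first $L+1$ particles and their order are constant in a
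neighborhood of $\lambda$. In that neighborhood the nonzero coordinates of $z$ are
$z_j=f(u_j)$ for $j\le L$. Since $\partial_\lambda\ln t_j=-2\sigma_j$,
\[
\dot z_j=-2u_jf'(u_j)(\sigma_j-\sigma_{L+1})=w(u_j)(\sigma_j-\sigma_{L+1}).
\]
Normalization removes the radial part of the velocity, so
$V=\min_{c\in\R}\norm{\dot z+cz}/\norm z$. Choosing $c=\sigma_{L+1}$ gives
\[
V^2\le\frac{\sum_{j\le L}
\big(w(u_j)\,\sigma_j+(f(u_j)-w(u_j))\,\sigma_{L+1}\big)^2}
{\sum_{j\le L}f(u_j)^2}.
\]
Given the times, the $\sigma_j$ are independent, with mean $0$ and variance
$\Delta^2$ by \eqref{eq:score}. The cross terms therefore vanish in expectation.
What remains is a symmetric function of $u_1,\dots,u_L$, so we may replace these
by independent uniform variables $U_j$. With $b=w^2+(f-w)^2\ge0$, we obtain
\[
\E\,V^2\le\Delta^2L\;\E\,\frac{b(U_L)}{\sum_{j\le L}f(U_j)^2}
\le\Delta^2L\int_0^1b\;\cdot\;\E\,\frac1{\sum_{j\le L-1}f(U_j)^2}.
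\]
By Lemma~\ref{lem:profile}, this is at most
$(1+8\pi^2\ell^{-2})(1+2\ell^{-2})\Delta^2$, which is at most $\kappa\Delta^2$ for
large $\ell$. Substituting in \eqref{eq:energy} proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
Fix a binary tree with leaves $1,\dots,k$ in which every path from the root to a
leaf has at most $h=\lceil\log_2k\rceil+1$ nodes. Let
$\ell=\lceil\max\{\ell_0,10\sqrt h\}\rceil$. Then $\kappa^h\le e$ and
$L=2^{O(\sqrt{\log2k})}$. The seed $\omega$ provides an independent map $\Phi_v$
from Lemma~\ref{lem:sparse} for each node $v$, and independent variables for one
race. Define
\[
\Psi_i(P)=\Phi_i(P_i)\quad\text{at a leaf }i,\qquad
\Psi_v(P)=\Phi_v\big(\Psi_{v_0}(P)\times\Psi_{v_1}(P)\big)
\quad\text{at a node with children }v_0,v_1,
\]
and output $\CS(P;\omega)=\Race(\Psi_{\mathrm{root}}(P))$.

\textbf{Distribution.}
The three objects $\Psi_{v_0}(P)$, $\Psi_{v_1}(P)$, and $\Phi_v$ are independent.
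By Lemma~\ref{lem:sparse}(b),
$\E\,\Psi_v(P)=\E\,\Psi_{v_0}(P)\times\E\,\Psi_{v_1}(P)$. Induction gives
$\E\,\Psi_{\mathrm{root}}(P)=P_1\times\dots\times P_k$. By Lemma~\ref{lem:race},
this is the distribution of the output.

\textbf{Disagreement.}
Let $d_v=\E\,\Delta(\Psi_v(P),\Psi_v(Q))^2$. At a leaf,
$d_i\le\kappa\Delta(P_i,Q_i)^2$. At an internal node, condition on the maps
strictly below $v$ and apply Lemma~\ref{lem:sparse}(c), followed by
Lemma~\ref{lem:angle}(b). This gives $d_v\le\kappa(d_{v_0}+d_{v_1})$. Hence
$d_{\mathrm{root}}\le e\sum_i\Delta(P_i,Q_i)^2$. By Lemma~\ref{lem:race} and
Jensen's inequality, the outputs differ with probability at most
$2\sqrt{d_{\mathrm{root}}}$, and $2\sqrt e<4$.

\textbf{Running time.}
The leaves cost $O(L)$ times the input size. An internal node sparsifies at most
$L^2$ atoms, using $O(L^3)$ operations and lookups. Each key consists of a
particle index and one label from each leaf below the node. So every level of the
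tree costs $L^{O(1)}$ times the input size.
\end{proof}

\section{Lower Bound for Composition}\label{sec:lb}

The hard instance is a location problem on the torus. Let $\T=\R/\Z$, and write
$|x|$ for the distance from $x\in\T$ to $0$. Let $q_1(x)=16\cos^2(8\pi x)$ for
$|x|\le1/16$, and $q_1(x)=0$ otherwise. This is a probability density. For
$\eta\in(0,1]$ put $q=1-\eta+\eta q_1$. Since $q\ge q_1/16$, we have almost
everywhere
\begin{equation}\label{eq:lip}
|(\sqrt q)'|\le4\eta\,|(\sqrt{q_1})'|\le128\pi\eta.
\end{equation}
For $\theta\in\T^d$, let $D_\theta$ be the distribution of $\theta+Z$, where $Z$
has independent coordinates with density $q$. An output $y\in\T^d$ is valid for
$D_\theta$ if $|y_j-\theta_j|\le1/8$ for every $j$.

\begin{lemma}\label{lem:loc}
Let $\rho\in(0,10^{-3}]$. A $\rho$-replicable algorithm for this problem with
failure probability at most $10^{-3}$ uses $N=\Omega(d/(\eta^2\rho^2))$ samples.
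\end{lemma}

The proof shows that the output rarely changes when $\theta$ is shifted by the
estimation error, or even by about $1/\rho$ times that error. On the other hand,
the parameters that share a valid output lie in a small box, and a random shift of
order $1/\sqrt d$ per coordinate has a constant chance of leaving any such set. So
the error in each coordinate must be $O(\rho/\sqrt d)$.

\begin{proof}
Round every output coordinate to the nearest multiple of $1/12$, and call the
resulting algorithm $\cA$. It is $\rho$-replicable and has finitely many outputs.
Call an output \emph{good for $\theta$} if it is within $1/6$ of $\theta$ in every
coordinate. Let $Z^*$ be an array of $N$ independent noise vectors, and define the
random function $F(\theta)=\cA(\theta+Z^*;r)$. For each $\theta$, the value
$F(\theta)$ is good except with probability $10^{-3}$.

\textbf{Step 1: $F$ is stable under shifts.}
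Independently of $(r,Z^*)$, draw $\theta$ uniformly, draw
$S=\theta+Z\sim D_\theta^N$, and draw $\theta'$ from the posterior distribution of
$\theta$ given $S$. The pairs $(\theta,S)$ and $(\theta',S)$ have the same
distribution. By replicability, each of $F(\theta)$ and $F(\theta')$ equals
$\cA(S;r)$ except with probability $\rho$. So
$\Pr[F(\theta)\ne F(\theta')]\le2\rho$.

Let $W=\theta'-\theta$. Given $\theta$ and $Z$, its density is proportional to
$x\mapsto\prod_{j\le d}\prod_{i\le N}q(Z_{ij}-x_j)$. Thus $W$ is independent of
$\theta$ and has i.i.d.\ coordinates. They are symmetric, because $\theta$ and
$\theta'$ are exchangeable. For every integer $a$, the pair $(\theta+aW,W)$ has
the same distribution as $(\theta,W)$. A union bound along
$\theta,\theta+W,\dots,\theta+tW$ gives, for every integer $t\ge1$,
\begin{equation}\label{eq:shift}
\Pr[F(\theta)\ne F(\theta+tW)]\le2t\rho.
\end{equation}

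\textbf{Step 2: shifts leave the good cells.}
Fix $t$, and let $(Kg)(x)=\E\,g(x+tW_1)$ on $L^2(\T)$. For an arc $J$ of length
$1/3$, let $K_J$ be the compression of $K$ to $L^2(J)$. It is self-adjoint and
preserves positivity. Its norm is therefore the supremum of $\langle g,Kg\rangle$
over nonnegative unit vectors $g\in L^2(J)$.

Fix such a $g$ and write $g_v=g(\cdot+v)$. For $v\ne0$, the least positive integer
$a$ with $a|v|\ge1/3$ satisfies $a|v|\le2/3$. Then $g$ and $g_{av}$ are
orthogonal, so $\sqrt2=\norm{g-g_{av}}\le a\norm{g-g_v}$. It follows that
$\langle g,g_v\rangle\le1-a^{-2}\le1-2|v|^2$. Hence
$\norm{K_J}\le1-2\,\E|tW_1|^2$.

Now fix $F$, and let $C_y$ be the set of $\theta$ such that $F(\theta)=y$ and $y$
is good for $\theta$. This set lies in a product $J_1\times\dots\times J_d$ of arcs
of length $1/3$. Operator norms multiply under tensor products, so
\[
\Pr[\theta\in C_y,\ \theta+tW\in C_y]
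=\big\langle\one_{C_y},(K_{J_1}\otimes\dots\otimes K_{J_d})\one_{C_y}\big\rangle
\le e^{-2d\,\E|tW_1|^2}\,\mathrm{vol}(C_y).
\]
Sum over $y$, average over $F$, and use \eqref{eq:shift}. This gives
$1-2t\rho-2\cdot10^{-3}\le e^{-2d\,\E|tW_1|^2}$. With
$T=\lfloor10^{-3}/\rho\rfloor\ge1$, we conclude that
\begin{equation}\label{eq:small}
\E|tW_1|^2\le\frac1{400d}\qquad\text{for }t=1,\dots,T.
\end{equation}

\textbf{Step 3: the posterior is concentrated.}
For $v\in\T$ and $a,t\in[T]$ we have $|av|^2\le2|tv|^2+2|(a-t)v|^2$. Averaging
over $t$ gives $|av|^2\le\frac6T\sum_{t\le T}|tv|^2$. Also, some $a\in[T]$
satisfies $|av|\ge\min\{T|v|,1/3\}$: take $a=T$ if $T|v|\le1/3$, and the integer
from Step~2 otherwise. By \eqref{eq:small},
\[
\E\min\{T|W_1|,1/3\}^2\le\frac6{400d}.
\]
Let $\gamma=1/(4T\sqrt d)$. Markov's inequality gives
$\Pr[|W_1|\ge\gamma]\le96/400<1/4$.

\textbf{Step 4: concentration requires samples.}
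The variable $\theta_1'$ is a randomized function of the first coordinates of the
$N$ samples. For every value of $\theta_1$, its error has the distribution of
$W_1$. By Step~3, it distinguishes $\theta_1=0$ from $\theta_1=2\gamma$ with error
at most $1/4$ in each case. Total variation is at most Hellinger distance, whose
square is subadditive over products. Using \eqref{eq:lip},
\[
\frac12\le\TV\big(q^{\otimes N},q(\cdot-2\gamma)^{\otimes N}\big)
\le\sqrt N\,\big\lVert\sqrt q-\sqrt{q(\cdot-2\gamma)}\big\rVert_2
\le256\pi\eta\gamma\sqrt N.
\]
Thus $N\ge dT^2/(128\pi\eta)^2$, and $T\ge1/(2000\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Take $\eta=1$ and restrict output coordinates to multiples of $1/8$. A single
coordinate $\theta_j$ can be estimated from one sample $x$ by rounding $x_j$ to the
nearest multiple of $1/8$. Under $D_\theta$ the error is at most $1/16+1/16$, so
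the failure probability is $0$. There are eight possible outputs, so under any
input distribution two runs agree with probability at least $1/8$.

By Theorem~\ref{thm:main}, there is a constant $C_0$ such that any $d'$
coordinates can be estimated $10^{-4}$-replicably with $C_0d'$ samples and failure
probability $0$. As in the tightness argument of~\cite{BBEGH26}, we now split one
large problem into blocks. Let $d_i=\lfloor n_i/C_0\rfloor$ and $d=\sum_id_i$, and
let $\cT_i$ ask for the $i$-th block of $d_i$ coordinates. The composed problem is
the location problem in dimension $d\ge\sum_in_i/(2C_0)$. Apply
Lemma~\ref{lem:loc}.
\end{proof}

\begin{proof}[Proof of optimality in Theorem~\ref{thm:sq}]
The bound $\Omega(\log(1/\beta)/\alpha^2)$ is the classical one for a single coin.
For the other term, we reduce from the location problem with
$d=\lfloor k/2\rfloor$ and $\eta=5\alpha$.

From two samples $x,x'$, flip for each $j\le d$ one coin of bias
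$(1+\cos2\pi x_j)/2$ and one of bias $(1+\sin2\pi x_j')/2$. Add a fair coin if $k$
is odd. Under $D_\theta$ these $k$ coins are independent. The $j$-th pair has
biases $(\frac12,\frac12)+\frac{\eta c}2(\cos2\pi\theta_j,\sin2\pi\theta_j)$,
where $c=\int q_1(x)\cos(2\pi x)\,dx\ge0.9$. Estimates within $\alpha$ locate this
point within $\sqrt2\alpha\le\frac{\eta c}2\sin\frac\pi4$. They therefore
determine the angle $2\pi\theta_j$ within $\pi/4$, and $\theta_j$ within $1/8$.

The randomness for the flips becomes part of the shared seed. Each of two runs
agrees with a third run of the coin algorithm, on independently generated flips,
except with probability $\rho$. So the resulting location algorithm is
$2\rho$-replicable, and Lemma~\ref{lem:loc} gives $\Omega(k/(\alpha^2\rho^2))$.
\end{proof}

\begin{remark}\label{rem:failure}
No general composition theorem can have failure probability
$o(\min\{1,\sum_i\beta_i\})$. Let $M_i=\lceil1/\beta_i\rceil$. Consider
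distributions with mass $\eps>0$ on a hidden point $x\in\prod_i[M_i]$ and the
remaining mass on a dummy point, and let $\cT_i$ ask for an element of
$[M_i]\setminus\{x_i\}$. A uniform guess taken from the seed is $0$-replicable and
fails with probability at most $\beta_i$. For any fixed sample size, choose $x$
uniformly and let $\eps\to0$. This shows that every algorithm for the composed
problem has failure probability at least
$1-\prod_i(1-1/M_i)=\Omega(\min\{1,\sum_i\beta_i\})$.
\end{remark}

\section{Omitted Proofs}\label{sec:omitted}

\subsection{Proof of Lemma~\ref{lem:profile}}\label{sec:profile}

\begin{proof}
Substitute $1+Mu=e^v$, so that $v\in[0,\ell]$ and $du=e^v\,dv/M$. With
$g(v)=\sin(\pi v/\ell)$ we have
\[
f=e^{-v/2}g,\qquad w=(1-e^{-v})\,e^{-v/2}(g-2g'),\qquad
I=\frac1M\int_0^\ell g^2=\frac\ell{2M}.
\]
In particular, $|uf'|=|w|/2\le1/2+\pi/\ell\le1$ for large $\ell$, and
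$LI=\Theta(\ell e^\ell)$.

For the integral, $\int_0^\ell gg'=0$ gives
\[
\int_0^1w^2\,du\le\frac1M\int_0^\ell(g-2g')^2\,dv
=\Big(1+\frac{4\pi^2}{\ell^2}\Big)I.
\]
Since $f(1)=0$, integration by parts gives $\int_0^1fw=-\int_0^1u\,(f^2)'=I$.
Therefore
\[
\int_0^1\big(w^2+(f-w)^2\big)=2\int_0^1w^2-I
\le\Big(1+\frac{8\pi^2}{\ell^2}\Big)I.
\]

For the expectation, split the sum into the independent parts
$A=\sum_{j\le3}f(U_j)^2$ and $B=\sum_{j=4}^{L-1}f(U_j)^2$. Let
$B_0=(1-\ell^{-2})(L-4)I$. Then
\begin{equation}\label{eq:split}
\E\,\frac1{A+B}\le\frac1{B_0}+\Pr[B<B_0]\cdot\E\,\frac1A.
\end{equation}
The inequality $\sin\pi x\ge2\min\{x,1-x\}$ on $[0,1]$ gives
$\int_0^\ell g^{-2/3}\le3\ell$. Hence
\[
\E\,f(U_1)^{-2/3}=\frac1M\int_0^\ell e^{4v/3}g^{-2/3}\,dv\le6\ell e^{\ell/3}.
\]
By the AM--GM inequality and independence,
$\E[1/A]\le\frac13\big(\E f(U_1)^{-2/3}\big)^3\le72\ell^3e^\ell$. By the Chernoff
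bound, $\Pr[B<B_0]\le\exp(-(L-4)I/(2\ell^4))=\exp(-\Omega(e^\ell/\ell^3))$. After
multiplication by $LI$, the first term of \eqref{eq:split} is
$1+\ell^{-2}+o(\ell^{-2})$ and the second is $o(\ell^{-2})$. Their sum is at most
$1+2\ell^{-2}$ for large $\ell$.
\end{proof}

\subsection{Finite Precision and a Finite Seed}\label{sec:bits}

\begin{lemma}\label{lem:bits}
Fix $k,K,B$ and $\delta\in(0,1)$. Consider inputs in which every $P_i$ has
rational probabilities and at most $K$ atoms, each a string of length at most $B$.
There is a Turing machine with a seed of
$\mathrm{poly}(k,K,B,\log(1/\delta))$ fair bits that runs in time polynomial in
the lengths of its seed and input, and always outputs a point in the support of
$P_1\times\dots\times P_k$. For any two inputs run with the same seed, the joint
distribution of its outputs is within total variation distance $\delta$ of that of
$\CS$.
\end{lemma}

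\begin{proof}
A run of $\CS$ reads at most $R=(L+1)\max\{K,L^2\}$ entries from the table of each
node and from the table of the race. Let $\eps=c\delta^2/(k^2R)$ and
$p=C\lceil\log_2(R/\eps)\rceil$, where $c$ is a small constant and $C$ is a large
one.

\textbf{One node.}
Let $\widetilde\Phi$ read only the first $p$ bits of each entry $\xi_{y,j}$ and
evaluate \eqref{eq:phi} in rational arithmetic, computing $\ln$ and $f$ to
precision $2^{-p}$. It then rounds the probabilities to multiples of $2^{-p}$
without enlarging the support. If an operation is undefined, it returns a point
mass in the support of its input.

Fix an input $P$. With probability $1-O(R\eps)$, all entries read lie in
$[\eps,1-\eps]$ and $\norm{z_P}\ge\eps$. The second condition follows from
Markov's inequality, since $\E\norm{z_P}^{-2}\le1$ by Lemma~\ref{lem:profile}. On
this event, each increment $-\ln\xi_{y,j}$ is at least $\eps$ and is computed with
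additive error $O(2^{-p}/\eps)$. So every time has relative error
$O(2^{-p}/\eps^2)$, and so does the order statistic $\tau$. Since $|uf'(u)|\le1$,
every coordinate of $z_P$ has additive error of the same order. This changes the
direction of $z_P$ by an angle $O(\sqrt R\,2^{-p}/\eps^3)$. The final rounding adds
an angle $O(\sqrt{R2^{-p}})$. The sum is at most $\eps$, and therefore
\[
\E\,\Delta(\widetilde\Phi(P),\Phi(P))^2=O(R\eps).
\]

\textbf{The tree.}
Let $e_v$ be the root mean square of the angle between the computed and the exact
distribution at node $v$. Both the computed and the exact input to $v$ are
independent of the table of $v$. The triangle inequality and
Lemmas~\ref{lem:sparse}(c) and~\ref{lem:angle}(b) give
$e_v\le\sqrt\kappa\,(e_{v_0}+e_{v_1})+O(\sqrt{R\eps})$, with only the last term
present at a leaf. As $\kappa^h\le e$, we get
$e_{\mathrm{root}}=O(k\sqrt{R\eps})$.

By Lemma~\ref{lem:race}, exact races on the two root distributions disagree with
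probability at most $2e_{\mathrm{root}}$. Running the race to precision $2^{-p}$
changes its winner only if an entry lies outside $[\eps,1-\eps]$ or the ratio of
the two earliest times exceeds $1-\eps$. The latter has probability at most
$\eps$, because this ratio is stochastically dominated by the ratio $t_1/t_2$ in a
Poisson process, which is uniform. For small enough $c$, each run therefore agrees
with $\CS$ except with probability $\delta/2$.

\textbf{The seed.}
Process the tables from the leaves upward, ending with the race. Given the earlier
tables, the keys that two runs read from the current table are fixed, and there
are at most $2R$ of them. Replacing each table by its own $2R$-wise independent
function with $p$-bit values therefore leaves the joint distribution of the two
outputs unchanged. A random polynomial of degree less than $2R$ over a binary field
of size $2^{O(kB+p)}$ provides such a function.
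\end{proof}

For Theorem~\ref{thm:main}, let $B$ bound the output lengths of the $\cA_i$ and
take $\delta=\min\{\rho/2,\sum_i\beta_i\}$. The proof of that theorem bounded the
disagreement probability by $\rho/2$. The implementation is thus
$\rho$-replicable, uses the same samples, and has failure probability at most
$19\sum_i\beta_i/\nu_i$. If every $\beta_i$ is $0$, take $\delta=\rho/2$. The
failure probability then remains $0$, because the output lies in the support of
$P_1\times\dots\times P_k$.

For Theorems~\ref{thm:sq} and~\ref{thm:mean}, with data of a given bit length,
replace each $P_t$ by a rational distribution within angle $\delta/k$ of it and
with no larger support. Accuracy is unaffected, and the disagreement probability
grows by $O(\delta)$. It suffices to take $\delta$ to be a small constant multiple
of $\rho$.

\end{document}
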